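# A Short Proof of Consistency for Prescriptive 0-1 Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescriptive networks are 0-1 neural networks that assign treatments and are trained by mixed-integer programming (MIP). The main theorem of Patil, Hoppe and Mintz states that the trained parameters approach the set of population-optimal parameters in probability. We prove this from compactness and the ordinary law of large numbers. The key observation is that the MIP constraints force nearby feasible networks to prescribe exactly the same treatments. No semicontinuity theory, epi-convergence or uniform law of large numbers is needed, and the assumption that the input weights come from a finite set can be dropped. The theorem can also be read as a statement about exact threshold units, which are not equivalent to the MIP. We show that this reading is false in general. We prove a corrected version for every covariate distribution, and recover the original conclusion for the usual combinations of categorical and continuous covariates.

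## 1 Introduction

Personalized treatment policies must often be learned from small observational data sets. For this setting, Patil, Hoppe and Mintz [1] proposed networks with binary activations, trained by a MIP whose objective estimates the mean outcome of the policy. A basic requirement of such a method is consistency: with enough data, the trained network should be close to one that is optimal for the population. Theorem 3 of [1] asserts this property, and its proof draws on parametric integer programming and the epi-convergence of random functions. In this paper, we give an elementary proof.

### 1.1 Problem Description

The training objective is discontinuous, and its parameters range over a continuum. Convergence of such an objective at each fixed parameter does not generally force its minimizers to converge. Existing arguments therefore establish a stronger mode of convergence first. We show that prescriptive networks do not need this step.

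The statement itself requires some care. In [1], a unit is described both by an exact threshold and by big-M constraints with a positive tolerance. The two descriptions are treated as equivalent, and the proof uses the second. They are not equivalent, so we treat both.

### 1.2 Contributions

Our main contribution is a short proof of the theorem for the MIP, given in Appendices A.1 and A.4. The pairs of covariates and parameters that lead to different treatments form disjoint compact sets, which lie a positive distance apart. The objective is therefore locally constant on the feasible set, with a radius that does not depend on the sample. Only finitely many networks then need to be compared. This argument does not use the finite-weight assumption of [1].

For exact thresholds, the original statement cannot be proved in full generality, as a counterexample in Section 4 shows. We prove that the estimates always approach the set of limits of minimizing sequences. This gives the original conclusion whenever the population objective is lower semicontinuous, as [1] asserts it to be. It also gives that conclusion for categorical and continuous covariates with box-constrained biases.

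## 2 Literature Review

Three streams of literature bear on our argument. They derive consistency from semicontinuity, from uniform convergence, and from finiteness of the decision set.

The first stream goes back to Wald [2]; see also [3, Theorem 5.14] and the epi-convergence treatments of Hess [4] and Royset and Wets [5]. The proof in [1] belongs here. It obtains lower semicontinuity from the theory of MIP value functions [6] and then applies results of Vogel and Lachout [7]. The shortest earlier route we know is Wald's own, which has five steps:

1. Verify semicontinuity of the loss.
2. Verify measurability of its infima over small balls.
3. Shrink the balls using monotone convergence.
4. Apply a law of large numbers to the infima, which here may be infinite.
5. Take a finite subcover.

We borrow the last step. For the MIP, the separation of compact sets lets us replace the first four by comparisons of fixed networks.

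In the second stream, Baum and Haussler [8] bound the Vapnik–Chervonenkis dimension of threshold networks. Kitagawa and Tetenov [9] and Athey and Wager [10] bound the regret of policies learned from classes of finite dimension. Nguyen, Westerhout and Guo [11] treat general discontinuous objectives and locate their minimizers under a growth condition. These works give rates, which we do not, and rely on empirical process theory.

Finally, Kleywegt, Shapiro and Homem-de-Mello [12] study finite decision sets. Chen and Luedtke [13, Theorem 8] extend their analysis by eliminating infeasible and suboptimal decisions separately. We use the same two cases, with neighborhoods in place of single decisions. The idea that a margin makes a class effectively finite is familiar from learning theory [14]. For exact thresholds, we discard a thin band around each threshold, which is a local form of the classical bracketing argument [3, Chapter 19]. Our corrected target is a set of infimizing points, of the kind studied by Ferger [15].

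## 3 Formulation and Consistency of Prescriptive Networks

In this section we recall the model of [1] and state our results. The data $Z_i=(X_i,T_i,Y_i)$ are independent copies of $Z=(X,T,Y)$. The covariates $X$ have compact support $S\subset\mathbb R^d$, the treatment $T$ lies in a finite set $\mathcal T$, and the outcome $Y=Y(T)$ is bounded.

The architecture of the network is fixed. Its weights and biases form a vector $\theta$ in a nonempty compact set $\Theta$. Distances are Euclidean, with $\operatorname{dist}(\theta,E)=\inf_{\theta'\in E}\|\theta-\theta'\|$. Balls and neighborhoods are relatively open. We say that a statement holds *with high probability* if it holds on events whose probabilities tend to one as $n\to\infty$.

### 3.1 Binary Activations

Each unit has an input $u$ and an output $h\in\{0,1\}$. The $K$ units of the first layer have inputs $\alpha_k^\top x+\beta_k$. The input of each later unit is an affine function of the preceding layer's outputs, with coefficients taken from $\theta$.

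**MIP model.** For fixed constants $M\ge\epsilon>0$, every unit satisfies
$$u\le Mh,\qquad u\ge \epsilon-(M+\epsilon)(1-h).\tag{1}$$
The last layer has one unit per treatment, and its outputs must sum to one. In [1], products of weights and outputs are linearized by auxiliary variables. That step is exact when $M$ bounds the weights, so we omit those variables.

By (1), $h=0$ requires $u\in[-M,0]$ and $h=1$ requires $u\in[\epsilon,M]$. These intervals are disjoint. Going through the layers in order, we see that a pair $(x,\theta)$ admits at most one vector of outputs. If it admits one, we call $\theta$ *feasible at* $x$ and write $s(x,\theta)$ for the selected treatment.

**Threshold model.** Here $h=\sigma(u):=\mathbf 1\{u\ge0\}$, and every $\theta$ is feasible at every $x$. The policy is
$$s(x,\theta)=G_\theta\big(\sigma(\alpha_1^\top x+\beta_1),\dots,\sigma(\alpha_K^\top x+\beta_K)\big),\tag{2}$$
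where $G_\theta:\{0,1\}^K\to\mathcal T$ is the map computed by the later layers. There are only finitely many such maps.

### 3.2 Loss Functions for Prescription

We retain the two causal assumptions of [1].

**Assumption 1.** For each $t$, the potential outcome $Y(t)$ is independent of $T$ given $X$.

**Assumption 2.** For each $t$, $p_t(X):=\mathbb P(T=t\mid X)>0$ almost surely.

With $\mu_t(X)=\mathbb E[Y\mid X,T=t]$, the doubly robust score is
$$\psi_t(Z)=\mu_t(X)+\frac{\mathbf 1\{T=t\}}{p_t(X)}\big(Y-\mu_t(X)\big).$$
Since $Y$ is bounded and $\mathbb E[\mathbf 1\{T=t\}/p_t(X)]=1$, the function $W(Z):=\sum_t|\psi_t(Z)|$ is integrable. We use no other property of the scores, so the direct and inverse propensity scores are covered as well. We minimize throughout; to maximize, change the sign of the scores.

Let $F$ be the set of parameters that are feasible at every $x\in S$. Given estimated scores $\hat\psi_{n,t}$, define
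$$\hat R_n(\theta)=\frac1n\sum_{i=1}^n\hat\psi_{n,s(X_i,\theta)}(Z_i),\qquad R(\theta)=\mathbb E\big[\psi_{s(X,\theta)}(Z)\big].$$
The estimate $\hat\theta_n$ is any minimizer of $\hat R_n$ among the parameters feasible at $X_1,\dots,X_n$. The target is
$$\Theta^*=\operatorname*{arg\,min}_{\theta\in F}R(\theta).$$

In the threshold model $F=\Theta$, so this is the target as written in [1]. In the proof given there, the loss is the optimal value of the MIP for one observation with $\theta$ fixed. That value is $+\infty$ where $\theta$ is infeasible, which happens with positive probability exactly when $\theta\notin F$ (Appendix A.1). Thus $\Theta^*$ is again the set of minimizers of the expected loss over $\Theta$.

We take $F$ to be nonempty, whereas [1] takes every parameter to be feasible. Nothing is lost: if $F$ is empty, the arguments of Appendices A.1 and A.4 show that the training problem is infeasible with high probability.

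### 3.3 Consistency of Prescriptive Networks

The theorem of [1] has two further assumptions.

**Assumption 3.** The entries of $\alpha_1,\dots,\alpha_K$ lie in a finite set $\mathcal A$.

**Assumption 4.** The estimated scores are consistent:
$$e_n:=\frac1n\sum_{i=1}^n\sum_{t\in\mathcal T}\big|\hat\psi_{n,t}(Z_i)-\psi_t(Z_i)\big|\xrightarrow{p}0.$$

In [1], Assumption 4 is written $\hat\psi_n\xrightarrow{p}\psi$, with no norm specified. Our form follows from uniform consistency. It also holds if the errors at the sample points are uniformly bounded, are identically distributed for each $n$, and tend to zero in probability, since then $\mathbb Ee_n\to0$. The proof in [1] treats its summands as bounded and identically distributed. Some control at the sample points is necessary. For atomless data, one could otherwise set all scores to zero at those points without affecting convergence at any fixed $z$.

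Replacing $\hat\psi_n$ by $\psi$ changes $\hat R_n(\theta)$ by at most $e_n$. The weak law of large numbers therefore gives
$$\hat R_n(\theta)\xrightarrow{p}R(\theta)\qquad\text{for each fixed }\theta\in F.\tag{3}$$

For the threshold model, let $R^*=\inf_\Theta R$, and let $\Theta^\circ$ be the set of limits of convergent sequences $\theta_j\in\Theta$ with $R(\theta_j)\to R^*$. This set contains $\Theta^*$ and is nonempty by compactness. We can now state the main result.

**Theorem 1.** *Suppose Assumptions 1, 2 and 4 hold, and let $r>0$.*

**(a)** *In the MIP model, $\Theta^*$ is nonempty and*
$$\lim_{n\to\infty}\mathbb P\big(\operatorname{dist}(\hat\theta_n,\Theta^*)>r\big)=0.\tag{4}$$

**(b)** *In the threshold model, under Assumption 3, (4) holds with $\Theta^\circ$ in place of $\Theta^*$. It holds for $\Theta^*$ itself under either of the following conditions:*

- *(i) $R$ is lower semicontinuous.*
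- *(ii) $\Theta=\Theta'\times B_1\times\dots\times B_K$, where $B_k$ is the range of $\beta_k$, and for each $a\in\mathcal A^d$ the law of $a^\top X$ is atomless or has finite support.*

By Fatou's lemma, condition (i) holds whenever the loss is lower semicontinuous, as Proposition 4 of [1] asserts. The requirement on $X$ in (ii) holds whenever some covariates take finitely many values and the rest have a joint density.

Both parts are proved by ruling out parameters one neighborhood at a time. Call $\theta_0\in\Theta$ *excluded* if it has a fixed neighborhood that, with high probability, contains no optimal solution of the training problem. Our first proposition handles the MIP.

**Proposition 2.** *In the MIP model, (3) implies that $\Theta^*$ is nonempty and that every $\theta_0\notin\Theta^*$ is excluded.*

All proofs are in Appendix A, and we indicate the ideas here. If $\theta_0\in F$, all nearby feasible networks have the same training objective as $\theta_0$, so one comparison with an optimal network removes them all. If $\theta_0\notin F$, one suitably placed observation makes them all infeasible. Next we treat exact thresholds.

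**Proposition 3.** *In the threshold model, under Assumptions 1–4, every $\theta_0\notin\Theta^\circ$ is excluded.*

Here nearby networks need not agree. Outside a thin band of covariates, however, they realize only finitely many policies, and the band contributes little to the objective. The last proposition relates the two targets.

**Proposition 4.** *In the threshold model, under Assumptions 1–3 and either (i) or (ii), $\Theta^\circ$ is contained in the closure of $\Theta^*$.*

Theorem 1 follows by covering the parameters far from the target with finitely many of the neighborhoods supplied by Propositions 2 and 3.

## 4 A Counterexample for Exact Thresholds

In this section we show that $\Theta^\circ$ cannot always be replaced by $\Theta^*$ in Theorem 1(b), however ties between optimal solutions are broken.

### 4.1 Setup

Let $X=0$ with probability $1/4$, and otherwise let $X$ be uniform on $(0,3)$. Let $T\in\{0,1\}$ be an independent fair coin. Set $Y(0)=0$ and $Y(1)=\tau(X)$, where
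$$\tau=1\ \text{ on }\{0\}\cup[1,2),\qquad \tau=-1\ \text{ on }(0,1)\cup[2,3].$$
Then $\psi_0=0$ and $\psi_1=\tau(X)$, and we take $\hat\psi_n=\psi$.

The network has one hidden unit $h$ with input $x-c$, and $c\in[0,3]$ is its only free parameter. The units for treatments 0 and 1 have inputs $1-2h$ and $2h-1$, so the prescribed treatment is $h$. Assumptions 1–4 all hold.

### 4.2 Results

In the threshold model, $R(c)=\mathbb E[\tau(X)\mathbf 1\{X\ge c\}]$, which gives
$$R(0)=0,\qquad R(c)=-\frac{|c-1|}4\ \ (0<c\le2),\qquad R(c)=\frac{c-3}4\ \ (2\le c\le3).$$
Hence $\Theta^*=\{2\}$ and $\Theta^\circ=\{0,2\}$, and $R$ is not lower semicontinuous at $0$.

Let $N_1,N_2,N_3$ count the observations in $(0,1)$, $[1,2)$ and $[2,3]$. Every $c\ge1$ has $n\hat R_n(c)\ge-N_3$, while a sufficiently small $c>0$ has $n\hat R_n(c)=-N_1+N_2-N_3$. When $N_1>N_2$, every optimal solution therefore has $c<1$ and lies at distance more than $1$ from $\Theta^*$. By the central limit theorem, $\mathbb P(N_1>N_2)\to1/2$. So (4) fails.

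The example also separates the two models. In the MIP model with $\epsilon\le1$ and $M\ge3$, each $c<3$ is infeasible at points just to its right, and $F=\{3\}$. By Theorem 1(a), the MIP estimates converge to $3$. Thus (4) also fails if the MIP estimate is compared with the target of the threshold model.

## 5 Practical Implications

1. **A fixed tolerance affects the target.** The MIP is consistent for the best network that keeps every unit's input out of $(0,\epsilon)$ across the population. As Section 4 shows, this can be a severe restriction when covariates are continuous.

2. **Exact optimization is not required.** In Propositions 2 and 3, the feasible points of each neighborhood lose to a competitor by a fixed positive amount, with high probability. Theorem 1 therefore holds for any feasible estimate whose absolute optimality gap tends to zero in probability.

## 6 Conclusions

The big-M constraints make the objective of a prescriptive network locally constant, so the ordinary law of large numbers and a finite cover prove its consistency. For exact thresholds, the same approach works once a thin band is discarded. In that model the estimates approach the limits of minimizing sequences, which may include points far from every population minimizer.

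## Appendix A Proofs

### A.1 Proof of Proposition 2

For $t\in\mathcal T$, let $\Gamma_t$ be the set of pairs $(x,\theta)\in S\times\Theta$ such that $\theta$ is feasible at $x$ and $s(x,\theta)=t$. Once all outputs are fixed, the constraints (1) are weak inequalities between continuous functions of $(x,\theta)$. There are finitely many output vectors, so each $\Gamma_t$ is compact. These sets are disjoint, so for some $\delta>0$ any two of them are at least $\delta$ apart. Hence
$$s(x,\theta)=s(x,\theta')\quad\text{if }\|\theta-\theta'\|<\delta\text{ and both are feasible at }x\in S.\tag{5}$$

Put $\Gamma=\bigcup_t\Gamma_t$. The set $F=\bigcap_{x\in S}\{\theta:(x,\theta)\in\Gamma\}$ is compact, and $R$ is locally constant on it by (5). So $R$ has a minimizer $\theta^*\in F$. Almost surely all $X_i$ lie in $S$, and then $\theta^*$ is feasible for the training problem. Now fix $\theta_0\notin\Theta^*$.

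*Case 1: $\theta_0\in F$.* By (3), $\hat R_n(\theta_0)>\hat R_n(\theta^*)$ with high probability. By (5), every $\theta$ in the $\delta$-ball around $\theta_0$ that is feasible for the training problem has $\hat R_n(\theta)=\hat R_n(\theta_0)$. So, with high probability, this ball contains no optimal solution.

*Case 2: $\theta_0\notin F$.* Choose $x_0\in S$ with $(x_0,\theta_0)\notin\Gamma$. Since $\Gamma$ is closed, some neighborhood $V\times U$ of $(x_0,\theta_0)$ misses $\Gamma$. Since $x_0$ is in the support, $q:=\mathbb P(X\in V)>0$. With probability $1-(1-q)^n\to1$, some $X_i$ lies in $V$, and then no point of $U$ is feasible for the training problem. ∎

### A.2 Proof of Proposition 3

Fix $\theta_0\notin\Theta^\circ$. The infimum of $R$ over some ball around $\theta_0$ exceeds $R^*$, since otherwise a minimizing sequence would converge to $\theta_0$. So there are $\theta^\dagger\in\Theta$ and $\eta>0$ such that $R\ge R(\theta^\dagger)+\eta$ on that ball.

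Let $u_1(x),\dots,u_K(x)$ be the first-layer inputs under $\theta_0$. For $\delta>0$, let $U$ be the $\delta$-ball around $\theta_0$, and define the band
$$D=\{x:\ 0<|u_k(x)|<\delta\text{ for some }k\}.$$
As $\delta\downarrow0$, the band decreases to the empty set. By dominated convergence and Assumption 3, we can fix $\delta$ so small that:

- $\mathbb E[W(Z)\mathbf 1_D(X)]<\eta$;
- $R\ge R(\theta^\dagger)+\eta$ on $U$;
- every $\theta\in U$ has the same first-layer weights as $\theta_0$.

Under $\theta\in U$, unit $k$ then has input $u_k(x)+b_k$ for a constant $b_k$ with $|b_k|<\delta$. Its output is $\sigma(u_k(x))$ if $|u_k(x)|\ge\delta$, and $\sigma(b_k)$ if $u_k(x)=0$. By (2), the policy $s(\cdot,\theta)$ is therefore determined outside $D$ by the label $(G_\theta,\sigma(b_1),\dots,\sigma(b_K))$. There are finitely many labels. Choose $\theta_1,\dots,\theta_m\in U$, one for each label that occurs.

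Each $\theta\in U$ prescribes the same treatments as some $\theta_j$ outside $D$. Changing the treatment of an observation in $D$ changes its score by at most $\sum_t|\hat\psi_{n,t}(Z_i)|$. Hence, for all $\theta\in U$,
$$\hat R_n(\theta)\ \ge\ \min_{j\le m}\hat R_n(\theta_j)-\frac1n\sum_{i=1}^nW(Z_i)\mathbf 1_D(X_i)-e_n.$$
The right side does not depend on $\theta$. By (3), Assumption 4 and the law of large numbers, it converges in probability to
$$\min_{j\le m}R(\theta_j)-\mathbb E[W(Z)\mathbf 1_D(X)]\ >\ R(\theta^\dagger).$$
Since $\hat R_n(\theta^\dagger)\xrightarrow{p}R(\theta^\dagger)$, with high probability $\theta^\dagger$ is strictly better than every point of $U$. ∎

### A.3 Proof of Proposition 4

Let $\theta_j\to\theta_0$ with $R(\theta_j)\to R^*$. Under (i), $R(\theta_0)\le R^*$, so $\theta_0\in\Theta^*$.

Assume (ii), and let $u_k(x)$ be the first-layer inputs under $\theta_0$. Call unit $k$ *discrete* if $u_k(X)$ has finite support. After passing to a subsequence, all $\theta_j$ have the first-layer weights of $\theta_0$, share one map $G_{\theta_j}$, and almost surely give the same outputs at the discrete units. This is possible because each of these has only finitely many possibilities.

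Obtain $\theta_j'$ from $\theta_j$ by resetting the bias of each non-discrete first-layer unit to its value in $\theta_0$. Then $\theta'_j\in\Theta$ by the product structure, and $\theta'_j\to\theta_0$. Moreover, all $s(X,\theta'_j)$ are almost surely equal to a single policy $g(X)$.

For a non-discrete unit, $u_k(X)$ is atomless and so is almost surely nonzero. Thus, almost surely, $s(X,\theta_j)=g(X)$ for all large $j$. Dominated convergence gives
$$\mathbb E[\psi_{g(X)}(Z)]=\lim_jR(\theta_j)=R^*.$$
Every $\theta_j'$ therefore lies in $\Theta^*$, and $\theta_0$ lies in its closure. ∎

### A.4 Proof of Theorem 1

Let $E=\Theta^*$ in part (a) and $E=\Theta^\circ$ in part (b). The set
$$C=\{\theta\in\Theta:\operatorname{dist}(\theta,E)\ge r\}$$
is compact, and each of its points is excluded by Proposition 2 or Proposition 3, respectively. Finitely many of the corresponding neighborhoods cover $C$. With high probability none of them contains an optimal solution, and then $\operatorname{dist}(\hat\theta_n,E)<r$.

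Under (i) or (ii), Proposition 4 gives $\operatorname{dist}(\cdot,\Theta^*)=\operatorname{dist}(\cdot,\Theta^\circ)$, which proves the last assertion of (b). ∎
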